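\documentclass[reprint,onecolumn,amsmath,amssymb,aps,pre,nofootinbib]{revtex4-2}
\usepackage{amsthm,mathtools}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\newcommand{\E}{\mathbb{E}}
\newcommand{\df}{\mathrm{df}}
\newcommand{\tdf}{\widetilde{\mathrm{df}}}
\newcommand{\tk}{\tilde\kappa}
\newcommand{\tA}{\tilde A}
\newcommand{\tth}{\tilde\theta}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\Rin}{\hat R_{in}}
\newcommand{\nn}[1]{\Vert #1\Vert_{L^2}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{A short proof of the risk formulas for ridge regression with correlated samples}
\author{Claude}
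\date{Autonomous unpublished manuscript}

\begin{abstract}
The training and test risks of ridge regression on correlated Gaussian samples were computed by Atanasov, Zavatone-Veth, and Pehlevan, who summed planar diagrams for products of resolvents. We give a short, self-contained proof of their formulas that needs no deterministic equivalent for any resolvent. We write down an orthogonal series in Hermite polynomials of the design and check, with one commutation relation, that it almost solves the normal equations. Both risks then follow from the Pythagorean theorem and a $2\times2$ linear system. The proof covers covariate shift and mismatched noise, gives error bounds at finite size, and in the proportional regime places no restriction on the correlations between covariate samples. The same series gives the risk at a test point that is correlated with the training set.
\end{abstract}

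\maketitle

\section{Introduction}

A regression model is fitted on one set of data and judged on another, so one would like to know how the two errors are related. For ridge regression on independent samples, generalized cross-validation (GCV) relates them by a computable factor \cite{golub1979}, and random matrix theory gives sharp formulas for the risk when the dimension is comparable to the sample size \cite{dobriban2018,hastie2022}. Samples taken from a time series are not independent, and for them both the formulas and the factor change.

Atanasov, Zavatone-Veth, and Pehlevan \cite{azp2024} found the correct expressions for Gaussian designs that are correlated across samples as well as features. Their main result (Theorem IV.3 there) gives the training and test risks, allowing the test covariance and the noise correlations to differ from those of the design. It implies a corrected GCV, which they call the CorrGCV. They obtain it by resumming planar diagrams for one resolvent, summing ladder diagrams for two different products of resolvents, and differentiating the resulting fixed-point equations. The diagrams are evaluated at leading order, without error bounds; see also \cite{atanasov2025}.

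Rigorous work on this ensemble also begins with the resolvent. One shows that its traces concentrate, that they nearly satisfy a nonlinear system, and that near-solutions of the system are close to its solution \cite{hachem2006,yang2019,deitmar2026}. The risks contain two resolvents, so they require a second round of estimates or a differentiation argument. Hachem \emph{et al.}~\cite{hachem2006} carry out both rounds for complex Gaussian matrices, with bounded covariances and diagonal test matrices. On the statistical side, Moniri and Hassani \cite{moniri2024} use operator-valued free probability to find the estimation error for a random isotropic teacher, and prove its universality. Lahiry and Tieplova \cite{lahiry2026} study estimation risk and inference with temporally dependent covariates.

Here, we prove the theorem of \cite{azp2024} by approximating the estimator itself. The estimation error and the training residual together solve a linear system whose inverse has norm at most one, so it is enough to exhibit an approximate solution. We give one as a series of orthogonal terms. The fixed-point equation is used only to verify this guess, so its stability and its derivatives play no role. Signal and noise, and training and test error, are all treated in one calculation. The only outside inputs are the basic properties of Hermite polynomials and the Gaussian Poincar\'e inequality. The whole proof is in Appendices \ref{app:comm}--\ref{app:main}.

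The risk formulas are due to \cite{azp2024}, and the ingredients of our argument also have precedents. Computing resolvents with creation operators is the method of Haagerup \cite{haagerup1997} and Lehner \cite{lehner1999} on the free Fock space, where the analogue of our factorization \eqref{eq:factor} has no remainder. Bandeira \emph{et al.}~\cite{bandeira2026} use the corresponding operators on Hermite polynomials to bound the norms of Gaussian matrices. Our commutation identity is a form of the Skorokhod isometry \cite{nualart2006}, known in statistics as the second-order Stein formula \cite{bellec2021}. Finally, studying an estimator through an explicit near-solution of its optimality conditions is the strategy of approximate message passing \cite{bayati2012}.

\section{Setup and notation}\label{sec:setup}

We use the model of \cite{azp2024}, with $T$ samples in $N$ dimensions:
\begin{equation}
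X=K^{1/2}Z\Sigma^{1/2},\qquad y=X\bar w+\epsilon,\qquad \epsilon\sim\mathcal N(0,\sigma^2K').
\end{equation}
The entries of $Z\in\mathbb R^{T\times N}$ are independent standard Gaussians, $\epsilon$ is independent of $Z$, and $\bar w$ is deterministic. The matrices $\Sigma$ and $K$ are positive definite, $K'$ and the test covariance $\Sigma'$ are positive semidefinite, and $\Tr K=\Tr K'=T$. No two of them need commute. For $\lambda>0$, let $\hat w$ minimize $\frac1T|y-Xw|^2+\lambda|w|^2$. The risks are the random variables
\begin{equation}
R_g=(\bar w-\hat w)^\top\Sigma'(\bar w-\hat w),\qquad R_{out}=R_g+\sigma^2,\qquad \Rin=\tfrac1T|y-X\hat w|^2 .
\end{equation}
We write $|\cdot|$ for the Euclidean norm and $\Vert\cdot\Vert$ for the spectral norm. For random vectors, $\ip{p}{p'}=\E\,p^\top p'$ and $\nn{p}^2=\ip pp$. We fix $L\ge1+\Vert\Sigma\Vert/\lambda$. \emph{The constants in $\lesssim$ and $O(\cdot)$ depend only on $L$.}

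The \textbf{renormalized ridges} $\kappa,\tk>0$ are defined by\footnote{In \cite{azp2024} they are introduced through $\kappa=\lambda S_K(t)/(1-t)$ at $t=\frac1T\Tr A$. By definition $S_K(t)=(1-t)/(t\tk)$, where $\tk$ solves $\frac1T\Tr\tA=t$, so the two definitions agree.}
\begin{equation}\label{eq:fixed}
\Tr A=\Tr\tA=\frac{\lambda T}{\kappa\tk}\equiv d,\qquad\text{where}\quad A=\Sigma(\Sigma+\kappa)^{-1},\quad \tA=K(K+\tk)^{-1}.
\end{equation}
There is exactly one solution. Indeed, the equations $\Tr A=\Tr\tA=d$ define $\kappa$ and $\tk$ as decreasing functions of $d\in(0,\min(N,T))$, and $d\kappa\tk=\kappa\Tr(\tk\tA)$ then decreases strictly and continuously from $\infty$ to $0$. The formulas involve the \textbf{degrees of freedom}
\begin{equation}
\df_j=\frac{\Tr A^j}{N},\quad \tdf_j=\frac{\Tr\tA^j}{T},\quad
\df^2_{\Sigma,\Sigma'}=\frac{\Tr[\Sigma\Sigma'(\Sigma+\kappa)^{-2}]}{N},\quad
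\df^2_{K,K'}=\frac{\Tr[KK'(K+\tk)^{-2}]}{T},
\end{equation}
and the abbreviations
\begin{equation}
\theta=\frac{\df_2}{\df_1},\qquad \tth=\frac{\tdf_2}{\tdf_1},\qquad \gamma=\theta\tth,\qquad S=\frac\kappa\lambda,\qquad b=\kappa^2\,\bar w^\top\Sigma(\Sigma+\kappa)^{-2}\bar w .
\end{equation}
Since $\Tr(\tk\tA)\le\Tr K=T$, we have $\kappa\ge\lambda$. Therefore
\begin{equation}\label{eq:basic}
\Vert A\Vert\le1-\frac1L,\qquad 1-\gamma\ge\frac1L,\qquad \frac{\tk}{T}=\frac{\lambda}{\Tr(\kappa A)}\le\frac{L\lambda}{\Tr\Sigma}.
\end{equation}

Errors will be measured by
\begin{equation}
\nu=|\bar w|^2+\frac{\sigma^2}{\lambda},\qquad
\delta=\min\left\{\frac{\Vert K\Vert}{T},\sqrt{\frac{\lambda}{\Tr\Sigma}}\right\}\le 1,\qquad
\delta'=\begin{cases}0&\text{if }K'=K,\\ \Vert K'\Vert/T&\text{otherwise.}\end{cases}
\end{equation}

\begin{definition}[Equivalence of risks]\label{def:equiv}
Let $(R,\mu)$ be either $(R_g,\Vert\Sigma'\Vert)$ or $(\Rin,\lambda)$. For a deterministic $\cR\ge0$, we write $R\simeq\cR$ if, for all $N$ and $T$,
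\begin{equation}\label{eq:equiv}
|\E R-\cR|\lesssim\mu\nu\delta\qquad\text{and}\qquad \E\big(\sqrt R-\sqrt{\cR}\big)^2\lesssim\mu\nu(\delta+\delta').
\end{equation}
\end{definition}

To recover the asymptotic statements of \cite{azp2024}, let $T\to\infty$ with $\lambda$ fixed and $\Vert\Sigma\Vert$, $\Vert\Sigma'\Vert$, $\nu$ bounded. All limits below are taken in this way. If $\Tr\Sigma\to\infty$, as in the usual proportional regime, then $\delta\to0$ for \emph{every} $K$. For summable spectra it suffices that $\Vert K\Vert=o(T)$, which holds for every stationary correlation that decays with the lag, however slowly. When $\delta+\delta'\to0$, \eqref{eq:equiv} gives $R-\cR\to0$ in probability. It gives $R/\cR\to1$ in probability as soon as $\cR\gg\delta+\delta'$, and in particular when $\cR$ stays away from zero.\footnote{Provisos of this kind are necessary. Take $\Sigma=K=I$ and $\bar w=0$. If $K'$ is the all-ones matrix, then $\delta'=1$, and given $X$ the risk $\Rin$ is a multiple of a $\chi^2_1$ variable. If $K'=I$ and $\Sigma'$ is a rank-one projection, then the same holds for $R_g$, whose equivalent is of order $1/T$. In neither case can the ratio tend to one.}

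\section{An orthogonal series for the estimator}\label{sec:series}

This section sets up the series and states the two lemmas that we need.

\subsection{The normal equations}

Let $B=X/\sqrt{\lambda T}$, $u=\bar w-\hat w$, and $v=(y-X\hat w)/\sqrt{\lambda T}$. The normal equations read $B^\top v=\hat w$, and by definition $v=Bu+\epsilon/\sqrt{\lambda T}$. Together they say that
\begin{equation}\label{eq:system}
(I+J)\,\xi=f,\qquad J=\begin{pmatrix}0&B^\top\\-B&0\end{pmatrix},\quad \xi=\begin{pmatrix}u\\v\end{pmatrix},\quad f=\begin{pmatrix}\bar w\\ \epsilon/\sqrt{\lambda T}\end{pmatrix}.
\end{equation}
Note that $\nn f^2=\nu$. Because $J$ is antisymmetric, $G=(I+J)^{-1}$ is a normal matrix with $\Vert G\Vert\le1$. Both risks are quadratic forms in $\xi=Gf$:
\begin{equation}\label{eq:forms}
R_g=\xi^\top(\Sigma'\oplus0)\,\xi,\qquad \Rin=\xi^\top(0\oplus\lambda I)\,\xi .
\end{equation}

\subsection{The raising operator}

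Let $\partial_{ti}=\partial/\partial Z_{ti}$, and define the operator $Z^+_{ti}=Z_{ti}-\partial_{ti}$. Let $\cH_k$ be the span of the products of Hermite polynomials in the entries of $Z$ that have total degree $k$. We allow coefficients that are square-integrable functions of $\epsilon$, and say that a vector lies in $\cH_k$ if its entries do. We use the following standard facts \cite{nualart2006}. The spaces $\cH_k$ are mutually orthogonal. The operator $Z^+_{ti}$ maps $\cH_k$ to $\cH_{k+1}$, and its adjoint $\partial_{ti}$ maps $\cH_{k+1}$ to $\cH_k$ and annihilates $\cH_0$. Moreover,
\begin{equation}\label{eq:hermite}
\partial_{si}Z^+_{tj}=Z^+_{tj}\partial_{si}+\mathbf 1_{(s,i)=(t,j)},\qquad \sum_{t,i}\nn{\partial_{ti}p}^2=k\nn p^2\quad\text{for }p\in\cH_k .
\end{equation}

Collect the $Z^+_{ti}$ into a $T\times N$ matrix $Z^+$. We define the \textbf{raising operator}
\begin{equation}
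\ell=\frac1{\sqrt d}\begin{pmatrix}0&-A^{1/2}(Z^+)^\top\tA^{1/2}\\ \tA^{1/2}Z^+A^{1/2}&0\end{pmatrix},
\end{equation}
where $\top$ only rearranges entries, and write $\ell^*$ for its adjoint in $L^2$. Put $\cA=A\oplus\tA$ and $D=(I-\cA)^{1/2}$. By \eqref{eq:fixed}, $(I-\tA)^{1/2}B(I-A)^{1/2}=\tA^{1/2}ZA^{1/2}/\sqrt d$. Since $Z_{ti}=Z^+_{ti}+\partial_{ti}$, this gives $DJD=\ell^*-\ell$, and so
\begin{equation}\label{eq:factor}
D(I+J)D=I-\cA-\ell+\ell^*=(I+\ell^*)(I-\ell)+(\ell^*\ell-\cA).
\end{equation}
The first lemma shows that the last term is small at low degree.

\begin{lemma}\label{lem:comm}
Let $\zeta=\Vert A\Vert\Vert\tA\Vert/d$. For a deterministic symmetric matrix $M=M_1\oplus M_2$, let
\begin{equation}
\Phi(M)=\frac{\Tr(\tA M_2)}{d}\,A\ \oplus\ \frac{\Tr(AM_1)}{d}\,\tA ,
\end{equation}
so that $\Phi(I)=\cA$ and $\Vert\Phi(M)\Vert\le\Vert M\Vert$. Then, for every $p\in\cH_k$,
\begin{equation}
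\nn{\ell^*M\ell\,p-\Phi(M)\,p}\le k\zeta\,\Vert M\Vert\,\nn p .
\end{equation}
\end{lemma}
\begin{proof}
See Appendix \ref{app:comm}.
\end{proof}

\subsection{The series}

Since $\ell^*Df=0$, dropping the last term of \eqref{eq:factor} suggests that $\xi$ is close to $D(I-\ell)^{-1}Df$. The second lemma confirms this for a truncated geometric series.

\begin{lemma}\label{lem:series}
For any $f\in\cH_0$, let $n=\lfloor1/(4L\zeta)\rfloor$ and
\begin{equation}
\boxed{h=\sum_{k=0}^nh_k,\qquad h_k=\ell^kDf\in\cH_k .}
\end{equation}
Then, for $M$ as in Lemma \ref{lem:comm},
\begin{align}
\nn{h_k}^2&\le\big(1-\tfrac1{2L}\big)^{\lfloor k/2\rfloor}\nn{Df}^2\qquad(k\le n+1),\label{eq:decay}\\
\nn{Gf-Dh}&\lesssim\delta\,\nn{Df},\label{eq:approx}\\
\ip{h}{Mh}&=\ip{Df}{MDf}+\ip{h}{\Phi(M)h}+O\big(\delta\Vert M\Vert\nn{Df}^2\big).\label{eq:moment}
\end{align}
\end{lemma}
\begin{proof}
See Appendix \ref{app:series}.
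\end{proof}

\section{Risk at an uncorrelated test point}\label{sec:risk}

We state the formulas of \cite{azp2024} in increasing generality. The last theorem contains the other two.

\subsection{Warm-up: Independent samples}

\begin{theorem}\label{thm:iid}
If $K=K'=I$ and $\Sigma'=\Sigma$, then $\gamma=\frac NT\df_2$, and
\begin{equation}
R_g\simeq\frac{b+\gamma\sigma^2}{1-\gamma},\qquad \Rin\simeq\frac1{S^2}\,\frac{b+\sigma^2}{1-\gamma}.
\end{equation}
\end{theorem}
\begin{proof}
Here $\tA=(1+\tk)^{-1}I$, so $\tth=\tdf_1=\frac NT\df_1$ and $1-\tth=\tk\,\tdf_1=1/S$. Apply Theorem \ref{thm:matched}.
\end{proof}

The ratio of the out-of-sample to the in-sample formula is $S^2$, the classical GCV factor.

\subsection{Matched correlations and the CorrGCV}

\begin{theorem}\label{thm:matched}
If $K'=K$ and $\Sigma'=\Sigma$, then
\begin{equation}
R_g\simeq\frac{b+\gamma\sigma^2}{1-\gamma},\qquad \Rin\simeq\frac{1-\tth}{S}\,\frac{b+\sigma^2}{1-\gamma}.
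\end{equation}
\end{theorem}
\begin{proof}
Apply Theorem \ref{thm:main}. Now $\df^2_{\Sigma,\Sigma'}=\df_2$ and $\df^2_{K,K'}=\tdf_2$, the bracket in \eqref{eq:Rin} equals $\tdf_1(1-\tth)/(1-\gamma)$, and $\tk\,\tdf_1=1/S$.
\end{proof}

Whenever the equivalent of $\Rin$ is large compared with $\delta$, dividing the two formulas gives the \textbf{CorrGCV}:
\begin{equation}\label{eq:corrgcv}
\boxed{R_{out}=\big(1+o_P(1)\big)\,S\,\frac{\tdf_1}{\tdf_1-\tdf_2}\,\Rin .}
\end{equation}
Appendix \ref{app:estimate} treats the estimation of this factor from data.

\subsection{Mismatched correlations and covariate shift}

\begin{theorem}\label{thm:main}
For all $\Sigma,\Sigma',K,K'$ as in Section \ref{sec:setup},
\begin{align}
R_g&\simeq\kappa^2\,\bar w^\top(\Sigma+\kappa)^{-1}\Sigma'(\Sigma+\kappa)^{-1}\bar w
+\frac{\df^2_{\Sigma,\Sigma'}\,\tdf_2}{\df_1\tdf_1}\,\frac{b}{1-\gamma}
+\frac{\df^2_{\Sigma,\Sigma'}\,\df^2_{K,K'}}{\df_1\tdf_1}\,\frac{\sigma^2}{1-\gamma},\label{eq:Rg}\\
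\Rin&\simeq\frac{1-\tth}{S}\,\frac{b}{1-\gamma}
+\sigma^2\tk\left[\frac1T\Tr K'(K+\tk)^{-1}-\frac{1-\theta}{1-\gamma}\,\df^2_{K,K'}\right].\label{eq:Rin}
\end{align}
\end{theorem}
\begin{proof}
See Appendix \ref{app:main}.
\end{proof}

The range of $\Phi$ is two-dimensional, so \eqref{eq:moment} closes on two scalars. The denominator $1-\gamma$ is the determinant of the resulting system.

\section{Risk at a correlated test point}\label{sec:corrtest}

The series also yields the forecasting formula of \cite{azp2024} (Theorem VI.1 there). Let $K'=K$ and $\Sigma'=\Sigma$. Write the vector of correlations between the test point and the training points as $K\alpha$, with $\rho=\alpha^\top K\alpha\le1$. Given the training set, the test covariate and its noise are independent, with laws $\mathcal N(X^\top\alpha,(1-\rho)\Sigma)$ and $\mathcal N(\alpha^\top\epsilon,(1-\rho)\sigma^2)$. Let $R^\alpha_{out}$ be the squared prediction error, averaged over both the test point and the training set.

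\begin{theorem}\label{thm:corrtest}
If $(1+|\alpha|)\Vert K\Vert=o(\sqrt T)$, then
\begin{equation}
R^\alpha_{out}=\frac{b+\sigma^2}{1-\gamma}\Big[1-\rho+\tk^2\alpha^\top K(K+\tk)^{-2}\alpha\Big]+o(1).
\end{equation}
\end{theorem}
\begin{proof}
See Appendix \ref{app:corrtest}.
\end{proof}

\section{Conclusion}

We have shown that the error and the residual of ridge regression are close in $L^2$ to an explicit orthogonal series, and that the risk formulas of \cite{azp2024} are the second moments of that series. The renormalized ridges are the parameters for which the factorization \eqref{eq:factor} has a small remainder.

The argument has two limitations. It uses the Gaussian law of the design in an essential way, so other designs need a separate universality result, such as the one proved for the estimation error in \cite{moniri2024}. Also, its constants depend on $\Vert\Sigma\Vert/\lambda$. Ridgeless limits must therefore be taken after the high-dimensional limit, as they are in \cite{azp2024}.

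\appendix

\section{Deferred proofs}

\subsection{The commutation estimate}\label{app:comm}

We prove Lemma \ref{lem:comm}. Let $C$ be a deterministic $T\times T$ matrix, and let $p,p'\in\cH_k$ take values in $\mathbb R^N$. Adjointness and the first identity in \eqref{eq:hermite} give
\begin{equation}\label{eq:skorokhod}
\ip{Z^+p'}{CZ^+p}=\sum_{s,t,i,j}C_{st}\,\E\big[p'_i\,\partial_{si}Z^+_{tj}p_j\big]
=\Tr C\,\ip{p'}{p}+\sum_{i,j}\E\sum_{s,t}C_{st}(\partial_{si}p_j)(\partial_{tj}p'_i).
\end{equation}
The inner sum is a bilinear form with matrix $C$. By Cauchy--Schwarz and the second identity in \eqref{eq:hermite}, the last term is at most $k\Vert C\Vert\nn p\nn{p'}$ in absolute value. The same holds for $(Z^+)^\top$, with $N$ and $T$ exchanged.

Now let $p,p'\in\cH_k$ take values in $\mathbb R^{N+T}$. Apply this bound to their first blocks multiplied by $A^{1/2}$, with $C=\tA^{1/2}M_2\tA^{1/2}/d$. Apply the transposed bound to their second blocks multiplied by $\tA^{1/2}$, with $C=A^{1/2}M_1A^{1/2}/d$. Adding the two,
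\begin{equation}
\big|\ip{p'}{(\ell^*M\ell-\Phi(M))p}\big|\le k\zeta\Vert M\Vert\nn p\nn{p'} .
\end{equation}
Take $p'=(\ell^*M\ell-\Phi(M))p$, which lies in $\cH_k$. \qed

\subsection{Verifying the series}\label{app:series}

We prove Lemma \ref{lem:series}, normalizing $\nn{Df}=1$.

\emph{Decay.} Let $p\in\cH_k$ with $k\le n$. Lemma \ref{lem:comm} with $M=I$ gives $\nn{\ell p}^2\le\ip{p}{\cA p}+\frac1{4L}\nn p^2$. By \eqref{eq:basic}, $\ell$ therefore multiplies the squared norm by at most $1-\frac3{4L}$ if $p$ is supported on the first block, and by at most $1+\frac1{4L}$ if it is supported on the second. As $\ell$ swaps the blocks, $\nn{h_{k+2}}^2\le(1-\frac1{2L})\nn{h_k}^2$ for $k<n$. Also $\nn{h_1}^2=\ip{h_0}{\cA h_0}\le1$. This proves \eqref{eq:decay}, and hence
\begin{equation}\label{eq:sums}
\sum_{k\le n}(k+1)\nn{h_k}\lesssim1,\qquad \nn{h_n}+\nn{h_{n+1}}\lesssim\frac1{n+1}\lesssim\zeta .
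\end{equation}

\emph{Residual.} Since $(I-\ell)h=h_0-h_{n+1}$ and $\ell^*h_0=0$, \eqref{eq:factor} gives
\begin{equation}
D(I+J)Dh=Df+e,\qquad e=\sum_{k<n}(\ell^*\ell-\cA)h_k-\cA h_n-h_{n+1}.
\end{equation}
By Lemma \ref{lem:comm} and \eqref{eq:sums}, $\nn e\lesssim\zeta$. Thus $Dh-Gf=GD^{-1}e$ has $L^2$ norm $O(\zeta\Vert D^{-1}\Vert)$. From \eqref{eq:fixed} and \eqref{eq:basic},
\begin{equation}
\frac{\Vert A\Vert}{d}\le\frac{\Vert\Sigma\Vert}{\kappa d}\le\frac{L\tk}{T},\qquad \Vert\tA\Vert=\frac{\Vert K\Vert}{\Vert K\Vert+\tk},\qquad \Vert D^{-1}\Vert^2\le L\,\frac{\Vert K\Vert+\tk}{\tk}.
\end{equation}
Using $\Vert K\Vert\le T$ and the last bound in \eqref{eq:basic}, we get
\begin{equation}\label{eq:zeta}
\zeta\le\zeta\Vert D^{-1}\Vert\lesssim\frac{\Vert K\Vert}{T}\sqrt{\frac{\tk}{\Vert K\Vert+\tk}}\le\min\left\{\frac{\Vert K\Vert}{T},\sqrt{\frac{\tk}{T}}\right\}\lesssim\delta .
\end{equation}
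This proves \eqref{eq:approx}.

\emph{Second moments.} The spaces $\cH_k$ are orthogonal, so
\begin{equation}
\ip h{Mh}-\ip{h_0}{Mh_0}-\ip h{\Phi(M)h}=\sum_{k<n}\ip{h_k}{(\ell^*M\ell-\Phi(M))h_k}-\ip{h_n}{\Phi(M)h_n}.
\end{equation}
By Lemma \ref{lem:comm} and \eqref{eq:sums}, the right side is $O(\zeta\Vert M\Vert)$. With \eqref{eq:zeta}, this proves \eqref{eq:moment}. \qed

\subsection{The risk formulas}\label{app:main}

We prove Theorem \ref{thm:main}, taking $f$ as in \eqref{eq:system}.

\emph{Means.} Let $r=\ip h{(A\oplus0)h}$ and $\tilde r=\ip h{(0\oplus\tA)h}$. Then \eqref{eq:moment} reads
\begin{equation}\label{eq:master}
\ip h{Mh}=\ip{Df}{MDf}+\frac{\Tr(AM_1)}d\,\tilde r+\frac{\Tr(\tA M_2)}d\,r+O(\delta\nu\Vert M\Vert).
\end{equation}
The choices $M=A\oplus0$ and $M=0\oplus\tA$ give $r=r_0+\theta\tilde r+O(\delta\nu)$ and $\tilde r=\tilde r_0+\tth r+O(\delta\nu)$, where
\begin{equation}
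r_0=\bar w^\top A(I-A)\bar w=\frac b\kappa,\qquad
\tilde r_0=\frac{\sigma^2}{\lambda T}\Tr[K'\tA(I-\tA)]=\frac{\sigma^2\tk}{\lambda}\,\df^2_{K,K'}=\frac{\sigma^2\,\df^2_{K,K'}}{\kappa\,\tdf_1}.
\end{equation}
Since $\theta,\tth\le1$ and $1-\gamma\ge1/L$,
\begin{equation}\label{eq:solution}
r=\frac{r_0+\theta\tilde r_0}{1-\gamma}+O(\delta\nu),\qquad \tilde r=\frac{\tilde r_0+\tth r_0}{1-\gamma}+O(\delta\nu).
\end{equation}
By \eqref{eq:approx} and $|\xi|\le|f|$, we have $\ip\xi{M\xi}=\ip h{DMDh}+O(\delta\nu\Vert M\Vert)$. Applying \eqref{eq:master} to $DMD$, for the two matrices $M$ in \eqref{eq:forms}, yields
\begin{align}
\E R_g&=\bar w^\top(I-A)\Sigma'(I-A)\bar w+\frac{\kappa\,\df^2_{\Sigma,\Sigma'}}{\df_1}\,\tilde r+O(\delta\nu\Vert\Sigma'\Vert),\label{eq:meanRg}\\
\E\Rin&=\frac{\sigma^2}T\Tr[K'(I-\tA)^2]+\lambda(1-\tth)\,r+O(\delta\nu\lambda).\label{eq:meanRin}
\end{align}
The coefficients of $\tilde r$ and $r$ lie in $[0,\Vert\Sigma'\Vert]$ and $[0,\lambda]$. We may therefore substitute \eqref{eq:solution}, and the resulting main terms are nonnegative. Equation \eqref{eq:meanRg} becomes \eqref{eq:Rg}. Equation \eqref{eq:meanRin} becomes \eqref{eq:Rin}, because its first term equals $\frac{\sigma^2\tk}{T}\Tr K'(K+\tk)^{-1}-\lambda\tilde r_0$ and $\frac{\theta(1-\tth)}{1-\gamma}-1=-\frac{1-\theta}{1-\gamma}$. This proves the first bound in \eqref{eq:equiv}.

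\emph{Fluctuations.} The Gaussian Poincar\'e inequality states that $\Var\varphi\le\E|\nabla\varphi|^2$ for a $C^1$ function $\varphi$ of a standard Gaussian vector \cite{blm2013}. Write $\epsilon=\sigma(K')^{1/2}g$ with $g$ standard Gaussian, and take $\varphi(Z,g)=(\xi^\top M\xi)^{1/2}$ with $0\preceq M\preceq I$. (To handle the zeros of $\varphi$, add a positive constant under the root and let it tend to zero.)

Differentiating \eqref{eq:system} in any direction gives $\dot\varphi=z^\top(\dot f-\dot J\xi)$, where $z=(z_1,z_2)=G^\top\omega$ and $\omega=M\xi/\varphi$ has norm at most one. Hence
\begin{equation}
\nabla_Z\varphi=\frac{K^{1/2}(z_2u^\top-vz_1^\top)\Sigma^{1/2}}{\sqrt{\lambda T}},\qquad \nabla_g\varphi=\frac{\sigma(K')^{1/2}z_2}{\sqrt{\lambda T}} .
\end{equation}
Let $K_0=0\oplus K$. Since $G$ is normal, $\Vert K_0G\Vert=\Vert GK_0\Vert$, so $z_2^\top Kz_2\le\Vert GK_0\Vert$ and $v^\top Kv\le\Vert GK_0\Vert\,|f|^2$. Also $z_2^\top K'z_2\le\Vert K'\Vert$. As $G$ and $f$ are independent,
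\begin{equation}
\Var\varphi\lesssim\nu\left(\frac{\E\Vert GK_0\Vert}{T}+\delta'\right).
\end{equation}
We bound $\Vert GK_0\Vert$ in two ways. It is at most $\Vert K\Vert$. Moreover, \eqref{eq:decay} and \eqref{eq:approx} give $\nn{Gx}\lesssim|Dx|$ for every deterministic $x$, and summing over the columns of $K_0$ bounds the Frobenius norm:
\begin{equation}
\E\Vert GK_0\Vert_F^2\lesssim\Tr[K^2(I-\tA)]=\tk\Tr(K\tA)\le\tk T .
\end{equation}
By the last step of \eqref{eq:zeta}, $\E\Vert GK_0\Vert\lesssim\delta T$, and so
\begin{equation}\label{eq:variance}
\Var\varphi\lesssim\nu(\delta+\delta').
\end{equation}
After rescaling $M$, this gives $\Var\sqrt R\lesssim\mu\nu(\delta+\delta')$ for either risk. Finally, $\E(\sqrt R-\sqrt{\E R})^2\le2\Var\sqrt R$ and $(\sqrt{\E R}-\sqrt{\cR})^2\le|\E R-\cR|$. The second bound in \eqref{eq:equiv} follows, and Theorem \ref{thm:main} is proved. \qed

\section{Further consequences of the series}

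\subsection{Estimating the CorrGCV factor}\label{app:estimate}

The reciprocal of the factor in \eqref{eq:corrgcv} is $(1-\tth)/S=\frac1T\Tr[K(I-\tA)^2]$. Given $K$, it is a function of $\tdf_1$, which \cite{azp2024} estimate by $\widehat{\df}=1-\frac1T\Tr(I+BB^\top)^{-1}$. We check that this estimate is consistent when $\delta\to0$.

Take $f=(0,g/\sqrt T)$, that is, $\bar w=0$, $\sigma^2=\lambda$ and $K'=I$. Then $|\xi|^2=f^\top Gf$ has conditional mean $1-\widehat{\df}$ given $X$. Its unconditional mean is $\nn{Df}^2+O(\delta)=1-\tdf_1+O(\delta)$, by \eqref{eq:approx} and \eqref{eq:moment} with $M=I$. By \eqref{eq:variance} and Jensen's inequality, $\E|\widehat{\df}-\tdf_1|\to0$.

Each eigenvalue of $I-\tA$ increases with $\tk$, and $\Vert K(I-\tA)\Vert\le\min\{\Vert K\Vert,\tk\}$ with $\tk\le1/\tdf_1$. The derivative of $\frac1T\Tr[K(I-\tA)^2]$ with respect to $\tdf_1$ is therefore at most $2\min\{\Vert K\Vert,1/\tdf_1\}$ in absolute value. So the plug-in estimate of the reciprocal factor is consistent whenever $\Vert K\Vert$ or $1/\tdf_1$ stays bounded.

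\subsection{The correlated test point}\label{app:corrtest}

We prove Theorem \ref{thm:corrtest}. Averaging first over the test point,
\begin{equation}
R^\alpha_{out}=(1-\rho)\,\E R_{out}+\lambda T\,\E(\alpha^\top v)^2 .
\end{equation}
Let $a=K^{1/2}(I-\tA)\alpha$, so that $|a|^2=\tk^2\alpha^\top K(K+\tk)^{-2}\alpha\le\rho\le1$. By Theorem \ref{thm:matched}, it suffices to show that the last term is $|a|^2\,\E R_{out}+o(1)$.

Write $h_k=(p_k,\tilde p_k)$. By \eqref{eq:approx} and the hypothesis $\sqrt T|\alpha|\delta\to0$, we have, up to $o(1)$ in $L^2$,
\begin{equation}
\sqrt{\lambda T}\,\alpha^\top v=\sqrt{\lambda T}\sum_{k\le n}\alpha^\top(I-\tA)^{1/2}\tilde p_k=\alpha^\top(I-\tA)\epsilon+\sum_{k<n}a^\top Z^+(\kappa A)^{1/2}p_k .
\end{equation}
These terms are orthogonal, and the first has second moment $|a|^2\sigma^2$. Let $\partial_j^a=\sum_ta_t\partial_{tj}$ and $s_k=\sum_j\nn{\partial^a_jh_k}^2$. By \eqref{eq:skorokhod} with $C=aa^\top$, the $k$th summand has second moment $|a|^2\ip{p_k}{\kappa Ap_k}$, with an error of at most $\Vert\Sigma\Vert s_k$. Since $\kappa A\oplus0=D(\Sigma\oplus0)D$, the main terms sum to $|a|^2\,\E R_g+o(1)$, by \eqref{eq:approx} and \eqref{eq:sums}.

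It remains to show that $\sum_{k<n}s_k\to0$. We have $s_k\le k\nn{h_k}^2$, so by \eqref{eq:decay} and dominated convergence we may fix $k$. Commuting $\partial_j^a$ past $\ell$ replaces $Z^+$ by $a\mathbf e_j^\top$, where $\mathbf e_j$ is the $j$th basis vector:
\begin{equation}
\partial^a_jh_{k+1}=\ell\,\partial^a_jh_k+\frac1{\sqrt d}\begin{pmatrix}-A^{1/2}\mathbf e_j\,a^\top\tA^{1/2}\tilde p_k\\ \tA^{1/2}a\,\mathbf e_j^\top A^{1/2}p_k\end{pmatrix}.
\end{equation}
Summing squared norms over $j$, and using $\Tr A=d$ and the bound on $\ell$ from Appendix \ref{app:series},
\begin{equation}
s_{k+1}\lesssim s_k+\E(a^\top\tA^{1/2}\tilde p_k)^2+\zeta\nu .
\end{equation}
For $k=0$ the middle term is at most $\nu\Vert K\Vert/T$. For $k\ge1$ it is at most $k\zeta\nu$, by Lemma \ref{lem:comm} applied to $h_{k-1}$ with $M=0\oplus\tA^{1/2}aa^\top\tA^{1/2}$, for which $\Vert M\Vert\le1$ and $\Vert\Phi(M)\Vert\le\zeta$. Since $s_0=0$ and $\zeta\lesssim\delta\to0$, induction gives $s_k\to0$. \qed

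\end{document}
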